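# On the Memory Threshold for Linear Behavior in Spatially Averaged Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models often predict macroscopic recordings of nonlinear networks as well as nonlinear models do, and spatial averaging has been proposed as the reason. We determine how much memory a nonlinear model needs before it can overcome this effect. Consider a heterogeneous network in $\mathbb R^d$ with finite-range interactions and temporally independent noise. Its states and noises are $\rho^*$-mixing in space, uniformly in time and at an arbitrary rate. Each recorded channel averages bounded readouts of at least $N$ subsystems, subject to a density bound, and is sampled $M$ times over $T$ steps with Gaussian sensor noise. We prove that *if $MT^d/N\to0$, then the optimal predictor is asymptotically linear on average over the recording*, for any number of channels. This condition is sharp in every dimension. When every step is sampled, linearity is guaranteed over this class exactly for memories $M=o(N^{1/(d+1)})$. At this scale there are networks with independent states at every instant whose average is white, yet partly predictable by a cubic filter. Beyond it, such an average can be predicted with vanishing error. Translation-invariant lattice networks that also mix superpolynomially in total variation stay linear longer, up to memory $N^{1/d-\eta}$ for every $\eta>0$. This last exponent is optimal for $d=1$.

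## 1 Introduction

A macroscopic measurement of a large network adds up the activity of many nonlinear elements. Nevertheless, in a systematic comparison on resting-state brain recordings, linear autoregressive models predicted at least as well as a wide range of nonlinear ones [3]. Ahmed, Ahmed and Nozari [1] proposed an explanation based on spatial averaging. If dependence between subsystems decays with distance, then the averages at two consecutive time steps become jointly Gaussian, and Gaussian regression is linear.

The empirical question involves more than two consecutive steps. A fitted model sees many channels and many past samples, and one sampling interval can span many microscopic updates. Delay embedding [4] suggests that a long enough history will expose the hidden nonlinear state. Averaging and memory therefore compete.

We show that the competition is decided by one number. If $N$ subsystems in $\mathbb R^d$ are averaged and $M$ samples are taken over $T$ steps, this number is
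$$\lambda=\frac{MT^d}{N}.\tag{1}$$
Up to a constant, it is the number of samples divided by the number of regions that cannot communicate during the recording.

#### Literature Review

The linearizing effect of spatial averaging was studied for i.i.d. subsystems in [2] and for mixing networks in [1]. Both works condition on one time step, and the convergence rate in [1] is restricted to i.i.d. subsystems. Gaussian fluctuations over a fixed number of steps are also known for coupled maps [6] and interacting particle systems [7]. Linear prediction of a fixed nonlinear system from many delays is treated in [5], and the link between prediction error and entropy is discussed in [18].

A growing memory requires a central limit theorem (CLT) in growing dimension. For independent vectors, Wasserstein bounds of this kind are given in [11–14]. For $\rho^*$-mixing fields, CLTs without a mixing rate go back to Bradley [8] (see also [9]), but they concern a fixed dimension. Here we need both features together. To our knowledge, neither the threshold (1) nor networks attaining it have appeared before.

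#### Statement of Contributions

*First*, under the locality, mixing, density and sensor-noise assumptions of Section 4.1, we bound the time-averaged advantage of the best nonlinear predictor over the best linear one (Theorem 4.4). The bound vanishes as $\lambda\to0$, uniformly over networks and over the number of channels. It needs no mixing rate, stationarity, smoothness or process noise.

*Second*, we show that this range cannot be enlarged. For averages over a cube of side $L$, with $M\ge20$ and a sampling interval of at most $L/8$, we construct networks on which a cubic filter has an advantage of at least $c\min\{1,\lambda\}^2$ (Theorem 5.2). If $\lambda\to\infty$ and the sampling interval is $o(L)$, there are networks for which linear predictors explain none of the variance of the average, while nonlinear ones asymptotically explain all of it (Theorem 5.5). The first two contributions give our main result, the exact threshold in Corollary 5.3.

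*Third*, we show that heterogeneity affects the threshold. Translation-invariant lattice networks with superpolynomial mixing in total variation, averaged over cubes and sampled at every step, remain linear up to memory $N^{1/d-\eta}$ (Theorem 6.3). On a chain, this symmetry raises the critical exponent from $1/2$ to $1$.

## 2 Notation

We write $|\cdot|$ for Euclidean norm and cardinality, and $\|\cdot\|_p$ for the $L^p$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. Differential entropy, discrete entropy and relative entropy are denoted by $h$, $H$ and $\mathrm{KL}$. The letter $Z$ denotes a standard Gaussian vector independent of the other variables in an expression.

For a centered vector $S$, let $S^G\sim\mathcal N(0,\mathrm{Cov}(S))$ and $\mathcal W(S)=W_2(S,S^G)$, where $W_2$ is the quadratic Wasserstein distance. Unless stated otherwise, constants $C,c>0$ depend only on the parameters $d,\tau,\varrho,\kappa,\sigma$ of Section 4.1.

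## 3 Preliminaries: Mixing Fields and Distances to Gaussianity

The facts in this section are known, or are minor variants of known facts.

**Definition 3.1 ($\rho^*$-mixing).** For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable $\mathcal A$-measurable and $\mathcal B$-measurable variables. A field $(\xi_i)$ with locations $r_i\in\mathbb R^d$ has *mixing profile* $\varrho$ if
$$\rho\big(\sigma(\xi_i:i\in A),\sigma(\xi_i:i\in B)\big)\le\varrho(r)$$
whenever the locations in $A$ and $B$ are at distance at least $r>0$. It is $\rho^*$-mixing if this holds with $\varrho(r)\to0$. A finite family $(\xi_j)$ is *$\bar\rho$-interlaced* if the left side is at most $\bar\rho$ for all disjoint $A,B$. □

**Proposition 3.2 (Csáki–Fischer; see [19, Sec. 5]).** *If the $\sigma$-algebras $\mathcal A_k\vee\mathcal B_k$ are independent, then $\rho(\bigvee_k\mathcal A_k,\bigvee_k\mathcal B_k)=\sup_k\rho(\mathcal A_k,\mathcal B_k)$.* □

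Let $U$ and $V$ be vectors measurable with respect to $\mathcal A$ and $\mathcal B$, one of them centered. Summing over coordinates gives
$$|\mathbb E\langle U,V\rangle|\le\rho(\mathcal A,\mathcal B)\|U\|_2\|V\|_2,\tag{2}$$
with no dependence on dimension.

**Lemma 3.3 (Moments of interlaced sums [8, 10]).** *Let $(\xi_j)$ be centered and $\bar\rho$-interlaced.*

*(i) If $\bar\rho\le1/2$, then $\mathbb E|\sum_j\xi_j|^2\le3\sum_j\mathbb E|\xi_j|^2$.*

*(ii) If $\bar\rho\le1/128$ and the $\xi_j$ are scalars with $|\xi_j|\le a_j$, then $\mathbb E(\sum_j\xi_j)^4\le9(\sum_ja_j^2)^2$.*

*Proof.* Let $U$ and $V$ be the sums over a set $A$ and its complement. By (2), $\mathbb E|U+V|^2\le\frac{1+\bar\rho}{1-\bar\rho}\mathbb E|U-V|^2$. Averaging over all $A$ proves (i).

For (ii), centered conditional expectation from one of the two $\sigma$-algebras to the other has norm at most $\bar\rho$ on $L^2$ and $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $\sqrt{2\bar\rho}\le1/8$. Therefore
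$$\mathbb E[(U+V)^4-(U-V)^4]=8\mathbb E[U^3V+UV^3]\le\mathbb E[U^4+V^4]\le\tfrac12\mathbb E[(U+V)^4+(U-V)^4].$$
Thus $\mathbb E(U+V)^4\le3\mathbb E(U-V)^4$. The average of $(U-V)^4$ over $A$ is at most $3(\sum_ja_j^2)^2$. ∎

For centered square-integrable vectors, the Zolotarev distance is
$$\zeta_2(U,V)=\sup\{|\mathbb EF(U)-\mathbb EF(V)|:F\in C^2,\ \|\nabla^2F\|\le1\}.$$
Part (iii) below is due to Bołbotowski and Bouchitté [16], extending a one-dimensional inequality of Rio.

**Lemma 3.4 (Comparison of distances).** *Let $U,V\in\mathbb R^D$ be centered and square-integrable.*

*(i) If $V$ is Gaussian, then $\mathcal W(U)\le2W_2(U,V)$.*

*(ii) $\mathcal W(U+\sigma Z)\le\mathcal W(U)\le\mathcal W(U+\sigma Z)+2\sigma\sqrt D$.*

*(iii) $W_2(U,V)^2\le4\zeta_2(U,V)$.*

*Proof.* Couple $U$ and $V$ optimally. The Gaussian pair with the same joint covariance shows that $W_2(U^G,V^G)\le W_2(U,V)$, which gives (i). Part (ii) follows by adding the same noise to both members of a coupling, and by the triangle inequality.

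For (iii), there is a closed convex function $\phi$ with $V\in\partial\phi(U)$ almost surely [20, Thm. 2.12]. Let $e(v)=\min_x\{\phi(x)+|v-x|^2/2\}$ and $F(x)=e(2x)/2-|x|^2/2$. Since $2\nabla e-\mathrm{Id}$ is nonexpansive, $\nabla F$ is $1$-Lipschitz. Since $\nabla e(U+V)=V$, we have $\nabla F((U+V)/2)=(V-U)/2$. Expanding about the midpoint gives $F(V)-F(U)\ge|V-U|^2/4$. Finally, $F$ is a uniform limit of its Gaussian mollifications, which are admissible in $\zeta_2$. ∎

The next lemma is a form of the Wasserstein continuity of entropy [17].

**Lemma 3.5 (From transport to entropy).** *Let $S\in\mathbb R^D$ be bounded and centered, and let $Y=S+\sigma Z$ with $\sigma>0$. Let $\Pi$ be an orthogonal projection of corank $k$, and put $w=\mathcal W(\Pi Y)$. Then*
$$\mathrm{KL}(Y\|Y^G)\le\frac{\sqrt D\,w}{\sigma}+\frac{w^2}{2\sigma^2}+\frac k2\log\Big(1+\frac{\mathbb E|S|^2}{k\sigma^2}\Big),$$
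*where the last term is zero if $k=0$.*

*Proof.* The left side equals $h(Y^G)-h(Y)$. Suppose first that $k=0$, and let $e^{-\Phi}$ be the density of $Y$. The function $\Phi(y)-|y|^2/(2\sigma^2)$ is concave, and $\nabla\Phi(Y)=\mathbb E[Z|Y]/\sigma$. Under an optimal coupling,
$$h(Y^G)\le\mathbb E\Phi(Y^G)\le h(Y)+\mathbb E\langle\nabla\Phi(Y),Y^G-Y\rangle+\frac{w^2}{2\sigma^2}.$$
The Cauchy–Schwarz inequality gives the claim.

For $k>0$, apply this case in the range of $\Pi$, and use
$$h(Y^G)\le h(\Pi Y^G)+h(\Pi^\perp Y^G),\qquad h(Y)\ge h(\Pi Y)+h(\sigma\Pi^\perp Z).$$
By concavity of the logarithm, $h(\Pi^\perp Y^G)-h(\sigma\Pi^\perp Z)$ is at most the last term in the statement. ∎

## 4 Linearizing Effect of Spatial Averaging Below the Memory Threshold

### 4.1 Problem Formulation

Following [1], consider finitely or countably many subsystems at fixed locations $r_i\in\mathbb R^d$, with dynamics
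$$x_i(t+1)=f_i(x_{\mathcal N_i}(t),w_i(t)),\qquad \mathcal N_i\subseteq\{j:|r_i-r_j|\le\tau\}.\tag{3}$$
The maps $f_i$ are arbitrary measurable functions, and the noises $w_i$ may be absent.

There are $K$ recorded channels. Channel $k$ averages over a finite set $\mathcal P_k$ of $N_k\ge N$ subsystems:
$$\bar x_k(t)=\frac1{\sqrt{N_k}}\sum_{i\in\mathcal P_k}\Big(g_{k,i}(x_i(t),w_i(t))-\mathbb Eg_{k,i}(x_i(t),w_i(t))\Big),\qquad|g_{k,i}|\le1.$$
This includes averages of bounded state and noise coordinates. With an integer sampling interval $s\ge1$, the recording is
$$y_m=\bar x(ms)+\sigma z_m\in\mathbb R^K,\qquad m=1,\dots,M,\qquad T=Ms.$$
Here $\sigma>0$ is fixed, and the $z_m$ are independent standard Gaussian vectors, independent of the network.

**Assumption 4.1 (Standing assumptions).**

(A1) The fields $x(0),w(0),w(1),\dots$ are mutually independent.

(A2) There is a nonincreasing $\varrho$, with $\varrho(r)\to0$, that is a mixing profile of $x(t)$ and of $w(t)$ for every $t$.

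(A3) Partition $\mathbb R^d$ into unit cells indexed by $c\in\mathbb Z^d$. Let $n_{c,k}$ count the members of $\mathcal P_k$ in cell $c$, and let $n_c=\sum_kn_{c,k}$. Then $\sum_cn_{c,k}n_c^3\le\kappa N_k$ for every $k$. □

Assumption (A2) is the spatial mixing hypothesis of [1], taken uniformly in time. It concerns one instant at a time and does not require the network to forget its past. Assumption (A3) holds if the density of subsystems and the overlap of channels are bounded. By the strong law of large numbers, it also holds almost surely for a fixed number of channels on large concentric balls with Poisson locations. We do not assume the existence of limiting covariances or of a slowly varying residual factor.

Stack the samples into $Y=S+\sigma Z\in\mathbb R^D$, where $D=KM$. Let $\hat y_m$ be the best linear predictor of $y_m$ from $y_{<m}=(y_1,\dots,y_{m-1})$. As in [1], its coefficients may depend on time and on the law of the network, but not on the realization. Define
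$$\Delta=\frac1D\sum_{m=1}^M\mathbb E\big|\mathbb E[y_m|y_{<m}]-\hat y_m\big|^2,\qquad\mathcal E=\frac1D\mathrm{KL}(Y\|Y^G).\tag{4}$$
By orthogonality, $\Delta$ is the largest reduction in mean squared error, per scalar sample, that any predictor achieves over the linear one. Similarly, $\mathcal E$ is the largest gain in expected log-likelihood per scalar sample over the best linear Gaussian model.

**Problem 1 (Memory threshold).** Determine the regimes of $N$, $M$ and $s$ in which Assumption 4.1 forces $\Delta\to0$. □

Some limit on measurement precision is necessary, even for one step.

**Example 4.2 (Exact observations).** Let independent subsystems cycle through $-1,0,1$ from uniform initial states. Use readouts $a_ix_i$, with gains $a_i\in[1/2,1]$ that are linearly independent over $\mathbb Q$. Then $\bar x(t)$ determines every averaged state, and hence determines $\bar x(t+1)$. The correlation between these two averages is only $-1/2$. With $\sigma=0$, $s=1$ and $M=2$, we obtain $\Delta\ge1/16$ for every $N$, although the pair is asymptotically Gaussian. □

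Convergence in distribution therefore does not by itself give convergence of conditional expectations. Since [1] uses that step, we do not rely on its linearity theorems.

### 4.2 A CLT in Growing Dimension Without a Mixing Rate

Replacing dependent blocks by independent ones incurs a mixing error for each block. We avoid this accumulation by replacing the summands in random order, a device related to Chatterjee's averaging over subsets [15]. All first-order errors then combine into a single covariance.

**Theorem 4.3 (Gaussian approximation of interlaced sums).** *Let $(\xi_j)$ be a finite, bounded, centered and $\bar\rho$-interlaced family in $\mathbb R^D$, with $\bar\rho\le1/2$. Put $V=\sum_j\mathbb E|\xi_j|^2$ and $Q=\sum_j\mathbb E|\xi_j|^4$. Let $G\sim\mathcal N(0,\Sigma)$, where $\Sigma=\sum_j\mathrm{Cov}(\xi_j)$. Then*
$$\zeta_2\Big(\sum_j\xi_j+\sigma Z,\ G+\sigma Z\Big)\le6\bar\rho V+2\sqrt{DQ}+\frac{\sqrt{VQ}}{6\sigma}.$$

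*Proof.* Fix $F$ with $\|\nabla^2F\|\le1$. For $p\in[0,1]$, set
$$F_p(x)=\mathbb EF(x+\sqrt{1-p}\,G+\sigma Z).$$
Then $\|\nabla^2F_p\|\le1$ and $\partial_pF_p=-\frac12\mathrm{tr}(\Sigma\nabla^2F_p)$. Gaussian integration by parts in $Z$ gives $|\nabla^3F_p[v,v,v]|\le|v|^3/\sigma$.

Let $A$ contain each index with probability $p$, independently of everything else. Write $S_A=\sum_{j\in A}\xi_j$ and $\psi(p)=\mathbb EF_p(S_A)$. We must bound $|\psi(1)-\psi(0)|$. Differentiating $F_p$ and the law of $A$ gives, for $p<1$,
$$\psi'(p)=\frac1{1-p}\mathbb E\sum_{j\notin A}\big[F_p(S_A+\xi_j)-F_p(S_A)\big]-\frac12\mathbb E\,\mathrm{tr}(\Sigma\nabla^2F_p(S_A)).$$
By Taylor's formula,
$$\psi'(p)=\frac{\mathbb E\langle S_{A^c},\nabla F_p(S_A)\rangle}{1-p}+\frac12\mathbb E\,\mathrm{tr}(\Gamma\nabla^2F_p(S_A))+R_p,\tag{5}$$
where
$$\Gamma=\frac1{1-p}\sum_{j\notin A}\xi_j\xi_j^\top-\Sigma,\qquad|R_p|\le\frac{\sum_j\mathbb E|\xi_j|^3}{6\sigma}\le\frac{\sqrt{VQ}}{6\sigma}.$$

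In the first term of (5) we may subtract $\nabla F_p(0)$, because $S_{A^c}$ is centered given $A$. Also, $|\nabla F_p(S_A)-\nabla F_p(0)|\le|S_A|$. Apply (2) and Lemma 3.3(i) given $A$, and then Cauchy–Schwarz over $A$. The absolute value of this term is at most
$$\frac{\bar\rho\sqrt{3(1-p)V}\sqrt{3pV}}{1-p}\le\frac{3\bar\rho V}{\sqrt{1-p}}.$$

For the second term, apply Lemma 3.3(i), given $A$, to the centered matrices $\xi_j\xi_j^\top-\mathrm{Cov}(\xi_j)$. Adding the variance of $\mathbb E[\Gamma|A]$ gives
$$\mathbb E\|\Gamma\|_F^2\le\frac{3Q}{1-p}+\frac p{1-p}\sum_j\|\mathrm{Cov}(\xi_j)\|_F^2\le\frac{4Q}{1-p}.$$
Since $\|\nabla^2F_p\|_F\le\sqrt D$, the second term is at most $\sqrt{DQ/(1-p)}$ in absolute value. Integrating over $p$ completes the proof. ∎

### 4.3 Asymptotic Linearity with Growing Memory

**Theorem 4.4 (Linearity below the threshold).** *Under Assumption 4.1, let*
$$\varepsilon=\inf_{r\ge T}\Big\{\varrho(r)+\Big(\frac{Mr^d}N\Big)^{1/(d+2)}\Big\}.$$
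*Then*
$$\mathcal W(Y)^2\le CD\varepsilon,\qquad\Delta+\mathcal E\le C\sqrt\varepsilon.$$
*In particular, $\Delta$, $\mathcal E$ and $\mathcal W(S)^2/D$ tend to zero as $\lambda\to0$. The convergence is uniform over $K$ and over all networks with the given $d,\tau,\varrho,\kappa,\sigma$.*

*Proof.* **Step 1: moments at one instant.** Fix $t$. By Proposition 3.2, the field $(x_i(t),w_i(t))$ has profile $\varrho$. For finitely many cells $c$, let $\eta_c$ be a centered function of this field in cell $c$, with $|\eta_c|\le a_c$.

Choose an integer $q\ge2$ with $\varrho(q-1)\le1/128$, and split the cells into their $q^d$ residue classes modulo $q$. Lemma 3.3(ii) applies within each class. Minkowski's inequality then gives
$$\Big\|\sum_c\eta_c\Big\|_4^2\le C\sum_ca_c^2.\tag{6}$$

Put $\beta_c=\sum_kn_{c,k}^2/N_k$. We have both $\beta_c\le n_c^2/N$ and $\beta_c\le n_c\sum_kn_{c,k}/N_k$. Hence (A3) implies
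$$\sum_c\beta_c\le\kappa K,\qquad\sum_c\beta_c^2\le\kappa K/N.\tag{7}$$
For a set $B$ of cells, let $\xi_B\in\mathbb R^D$ be its contribution to $S$. Applying (6) to each coordinate yields
$$\|\xi_B\|_4^2\le\sum_{k,m}\|(\xi_B)_{k,m}\|_4^2\le CM\sum_{c\in B}\beta_c.\tag{8}$$
In particular, $\mathcal W(Y)^2\le CD$.

**Step 2: causally separated regions.** Fix $r\ge T$ and put $\delta=(Mr^d/N)^{1/(d+2)}$. By the last bound, we may assume $\delta\le1/2$ and $\varrho(r)\le1/2$. Let $b=\lceil r+2\tau T\rceil$ and $R=\lceil b/\delta\rceil$.

For a shift $v\in\{0,\dots,R-1\}^d$, call $c$ a corridor cell if some coordinate of $c-v$ lies in $\{0,\dots,b-1\}$ modulo $R$. Each cell is a corridor cell for at most a fraction $d\delta$ of the shifts. By (7) and (8), we can fix a shift for which the corridors contribute at most $CD\delta$ in mean square.

The remaining cells form cubes $B_j$ of at most $R^d$ cells, at mutual distance at least $b$. By (3), $\xi_{B_j}$ is determined by the variables
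$$(x_i(0),w_i(0),\dots,w_i(T))$$
located within distance $\tau T$ of $B_j$. This field has profile $\varrho$, by (A1) and Proposition 3.2. The finitely many nonzero vectors $\xi_{B_j}$ are therefore $\varrho(r)$-interlaced. By (7), (8) and Cauchy–Schwarz, their moments satisfy
$$V\le CD,\qquad Q\le CM^2R^d\sum_c\beta_c^2\le CD\frac{MR^d}N\le CD\delta^2.$$
Apply Theorem 4.3 and Lemma 3.4(iii), restore the corridors, and use Lemma 3.4(i). This gives $\mathcal W(Y)^2\le CD(\varrho(r)+\delta)$.

Thus $\mathcal W(Y)^2\le CD\min\{1,\varepsilon\}$. Lemma 3.5 with $\Pi=I$ now gives $\mathcal E\le C\sqrt\varepsilon$.

**Step 3: prediction.** Let $\Omega_m=\mathrm{Cov}(y_m-\hat y_m)$. The chain rule for relative entropy gives
$$D\mathcal E=\sum_m\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_m|y_{<m})\,\|\,\mathcal N(\hat y_m,\Omega_m)\big)\ge\sum_m\frac{\mathbb E|\mathbb E[y_m|y_{<m}]-\hat y_m|^2}{2\|\Omega_m\|}.$$
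The inequality is the variational formula for relative entropy, applied to linear test functions.

For a unit vector $v\in\mathbb R^K$, (6) and (A3) imply
$$\mathrm{Var}\langle v,\bar x(t)\rangle\le C\sum_c\Big(\sum_k\frac{|v_k|n_{c,k}}{\sqrt{N_k}}\Big)^2\le C\sum_k\frac{v_k^2}{N_k}\sum_cn_{c,k}n_c\le C.$$
Hence $\|\Omega_m\|\le\|\mathrm{Cov}(y_m)\|\le C$. For every value of $\lambda$, it follows that
$$\Delta\le C\mathcal E.\tag{9}$$

Finally, for $\lambda\le1$, the choice $r=T\lambda^{-1/(2d)}$ gives $\varepsilon\le\varrho(\lambda^{-1/(2d)})+\lambda^{1/(2d+4)}$. The assertion about $S$ follows from Lemma 3.4(ii), by letting first $\lambda\to0$ and then $\sigma\to0$. ∎

For fixed $K$ and $M$, every term in (4) tends to zero. This gives a mean-square, noisy-observation version of the conclusion of [1], with a rate for interacting subsystems. It holds for all sampling intervals $s=o(N^{1/d})$.

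### 4.4 Time-Invariant Predictors

**Corollary 4.5 (Autoregressive models suffice).** *Under Assumption 4.1, suppose that $(y_m)$ is stationary. Let $e(p)$ and $e_{\rm lin}(p)$ be the smallest mean squared errors per channel of arbitrary and linear predictors with $p$ lags. Then*
$$e_{\rm lin}(2p)\le e(p)+C\sqrt\varepsilon,$$
*where $\varepsilon$ is evaluated at $M=2p+1$.*

*Proof.* Both errors are nonincreasing. Thus $e_{\rm lin}(j)-e(j)\ge e_{\rm lin}(2p)-e(p)$ for $p\le j\le2p$. The left sides sum to at most $(2p+1)\Delta$. ∎

## 5 Breakdown of Linearity at the Memory Threshold

We now construct networks that satisfy the mixing hypothesis in its strongest form: their subsystems are independent at every instant.

The construction has two ingredients. Within a region, local interactions multiply all states by one hidden phase without creating any simultaneous dependence. Different regions then oscillate at different frequencies, as in frequency-division multiplexing. A sufficiently long recording separates the regions and reveals their nonlinear dynamics.

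### 5.1 Networks with Independent States and a White Average

A *phase* is a complex number of modulus one. Given $s\ge1$ and $n\ge2$, put
$$P=ns,\qquad\ell=\lfloor P/2\rfloor,\qquad\mathcal Z=\{0,\dots,\ell-1\}^{d-1},\qquad\nu=P\ell^{d-1}.$$
For $d=1$, $\mathcal Z$ is a single point. Note that $3^{1-d}P^d\le\nu\le P^d$.

A *sheet* is an array of phases indexed by $\mathcal Z$. The parent of $z\ne0$ is obtained by subtracting one from each positive coordinate of $z$. For a phase $\vartheta$, define maps $\Psi_1,\dots,\Psi_{P-1}$ on sheets as follows.

- For $1\le k<\ell$, the map $\Psi_k$ divides each entry with $|z|_\infty=\ell-k$ by the entry at its parent.
- The map $\Psi_\ell$ multiplies the entry at $0$ by $\vartheta$.
- For $1\le k<\ell$, set $\Psi_{2\ell-k}=\Psi_k^{-1}$. If $P$ is odd, $\Psi_{P-1}$ is the identity.

The first maps encode a sheet by its root entry and its child-to-parent ratios. The last maps decode it after the root has been rotated. Consequently, $\Psi_{P-1}\circ\dots\circ\Psi_1$ multiplies the whole sheet by $\vartheta$.

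A *module of type* $j\in\{0,\dots,n-1\}$ occupies the $\nu$ sites $\{0,\dots,P-1\}\times\mathcal Z$. Site $(a,z)$ stores a visible phase $u_{a,z}$ and a hidden phase $v_{a,z}$. Site $(P-\ell,0)$ also stores $\vartheta$, which is constant in time. With $\omega=2\pi j/P$, the sheets evolve by
$$\begin{aligned}u_a(t+1)&=e^{\mathrm i\omega}u_{a-1}(t),&v_{a-1}(t+1)&=\Psi_{P-a}(v_a(t)),&&1\le a<P,\\u_0(t+1)&=v_0(t),&v_{P-1}(t+1)&=e^{\mathrm i\omega}u_{P-1}(t).\end{aligned}\tag{10}$$
This is a deterministic, time-invariant system of the form (3), with range $\sqrt d$. Initialize all its phases independently and uniformly.

**Lemma 5.1 (Output of a module).** *The module extends to a stationary process on $t\in\mathbb Z$, whose phases are independent and uniform at each time. Put $c_z(t)=e^{-\mathrm i\omega t}u_{0,z}(t)$. Given $\vartheta$, the $c_z(t)$ over any $2P$ consecutive times are independent uniform phases, and $c_z(t+2P)=\vartheta c_z(t)$. Moreover,*
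$$\frac1{\sqrt\nu}\sum_{a,z}u_{a,z}(t)=e^{\mathrm i\omega t}b(t),\qquad b(t)=\frac1{\sqrt\nu}\sum_{t-P<t'\le t}\ \sum_zc_z(t'),\tag{11}$$
*and*
$$b(t+2P)=\vartheta b(t),\qquad\mathbb E\,b(t)\overline{b(t')}=\Big(1-\frac{|t-t'|}P\Big)_+,\qquad\mathbb E\,b(t)b(t')=0.\tag{12}$$

*Proof.* The update is an invertible affine map of a torus, so it preserves the product uniform law. Given $\vartheta$, the sheets $u_0(t),\dots,u_0(t+2P-1)$ are measure-preserving images of the $2P$ different sheets present at time $t$. This proves the independence assertions.

A sheet completes the circuit in $2P$ steps and is multiplied by $e^{\mathrm i\omega P}\vartheta=\vartheta$. Equation (11) follows from $u_a(t)=e^{\mathrm i\omega a}u_0(t-a)$.

Since $\mathbb E\vartheta^k=0$ for $k\ne0$, the entire family $(c_z(t))$ is orthonormal. Its law is also invariant under multiplication by a common phase. These facts give (12). ∎

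The lattice cube of side $L$, with $N=L^d$ sites, has room for
$$B(n)=\lfloor L/P\rfloor\lfloor L/\ell\rfloor^{d-1}$$
disjoint modules. If $nJ\le B(n)$, let $\mathfrak N(n,J)$ be the network with $J$ independent modules of each type. Every remaining site draws a fresh uniform visible phase at each step. The modules occupy a fraction $\gamma=nJ\nu/N$ of the cube.

We record two channels, the real and imaginary parts of the average of all visible phases. Assumption 4.1 holds with $\tau=\sqrt d$, $\varrho=0$ and $\kappa=8$. In complex notation, $y_m=X_m+\sigma z_m$, where $\mathbb E|z_m|^2=2$ and
$$X_m=\sqrt{\frac\gamma{nJ}}\sum_\alpha\chi^{j(\alpha)m}b^\alpha(ms)+X_m^0,\qquad\chi=e^{2\pi\mathrm i/n}.\tag{13}$$
Here $\alpha$ runs over the modules, $j(\alpha)$ is the type, and the $X_m^0$ are i.i.d. with variance $1-\gamma$.

The sum $\sum_{j=0}^{n-1}\chi^{jk}$ vanishes for $0<|k|<n$, and the covariance in (12) vanishes at sample lags $|k|\ge n$. Therefore
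$$\mathbb EX_m\overline{X_{m'}}=\mathbf 1_{\{m=m'\}},\qquad\mathbb EX_mX_{m'}=0.\tag{14}$$
The sampled average is exactly white, so the best linear predictor is zero for every memory length.

### 5.2 A Cubic Predictor at the Threshold

We will use the scale
$$n_*=\Big(\frac L{2s}\Big)^{d/(d+1)}=\frac M{(2^d\lambda)^{1/(d+1)}}.$$
If $2\le n\le n_*$, then $nP^d\le2^{-d}N$. It follows that $P\le L$ and
$$B(n)\ge2^{-d}N/\nu\ge n.\tag{15}$$

**Theorem 5.2 (Nonlinearity at the threshold).** *Let $N=L^d$, $M\ge20$ and $s\le L/8$. There is a network $\mathfrak N(n,J)$ for which*
$$\Delta\ge c\min\{1,\lambda\}^2,$$
*where $c$ depends only on $d$ and $\sigma$. A cubic polynomial in past samples achieves this gain.*

*Proof.* The hypotheses give $n_*\ge2$. Take $n=\lfloor\min\{M/10,n_*\}\rfloor$ and $J=\lfloor B(n)/n\rfloor$. By (15),
$$\gamma\ge2^{-d-1},\qquad J\le\frac N{n\nu}\le C\max\{1,\lambda^{-1}\}.\tag{16}$$
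The identity $b(t)^2\overline{b(t-2P)}=|b(t)|^2b(t+2P)$ suggests the following predictor. For $m\ge5n$, set
$$U_j=\frac1{\sqrt n}\sum_{|k|<n}\chi^{-jk}y_{m-2n+k},\qquad U_j'=\frac1{\sqrt n}\sum_{|k|<n}\chi^{-jk}y_{m-4n+k},$$
$$\varphi=\frac1{\sqrt n}\sum_{j=0}^{n-1}U_j^2\,\overline{U_j'}.$$

**Step 1: correlation with the next sample.** By stationarity, we may compute on the two-sided process with $m=2n$. Put $a=\sqrt{\gamma/(nJ)}$. Module $\alpha$ contributes $a\vartheta b(0)$ to $y_m$, $a\sqrt n\,w_j$ to $U_j$, and $a\sqrt n\,\bar\vartheta w_j$ to $U_j'$, where
$$w_j=\frac1n\sum_{|k|<n}\chi^{(j(\alpha)-j)k}b(ks).$$

Expand $\mathbb E[\overline{y_m}U_j^2\overline{U_j'}]$ over the independent sources in (13) and the sensor noise. Terms containing $X_m^0$ or $z_m$ vanish, because these variables are centered and independent of the past. Terms in which a source occurs exactly once also vanish. So do pairings of two different sources, since the pair containing $\overline{y_m}$ has mean zero by (12). Only terms from a single module remain, and their explicit factors of $\vartheta$ cancel:
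$$\mathbb E[\overline{y_m}\varphi]=a^4n\sum_{\alpha,j}\mathbb E\big[\overline{b^\alpha(0)}\,w_j^\alpha|w_j^\alpha|^2\big].\tag{17}$$

Fix a module and condition on $\vartheta$. Write $w_j=\sum_e\theta_ec_e$ in terms of the independent phases $c_e=c_z(t)$ with $-P<t\le P$. The $\nu$ phases in $b(0)$ are those with $-P<t\le0$. Each occurs in $b(ks)$ for exactly $n$ consecutive values of $k$, all satisfying $|k|<n$. None of its translates by nonzero multiples of $2P$ occurs in $w_j$. Its coefficient is therefore
$$\theta_e=\nu^{-1/2}\mathbf 1_{\{j=j(\alpha)\}}.$$
For independent uniform phases,
$$\mathbb E\big[\bar c_ew_j|w_j|^2\mid\vartheta\big]=\theta_e(2|\theta|^2-|\theta_e|^2).$$
The expectation on the right of (17) thus vanishes unless $j=j(\alpha)$. In that case it equals $\mathbb E[2|\theta|^2-1/\nu]\ge1$. Hence $\mathbb E[\overline{y_m}\varphi]$ is real and
$$\mathbb E[\overline{y_m}\varphi]\ge a^4n^2J=\gamma^2/J.\tag{18}$$

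**Step 2: variance of the predictor.** Condition on all the phases $\vartheta^\alpha$. Any $n$ consecutive samples involve fewer than $2P$ consecutive times in (11). By Lemma 5.1, their conditional complex covariance equals their unconditional one, namely $(1+2\sigma^2)I$.

The samples used by $\varphi$ are covered by four such windows, and their map to $(U,U')$ has norm at most $\sqrt2$. Consequently, $(U,U')$ is a linear image of independent uniform phases and unit-variance complex Gaussians, under a matrix of squared norm at most $8(1+2\sigma^2)$. In particular, each $U_j$ and $U_j'$ has fourth moment at most $C$.

These independent variables satisfy the Poincaré inequality with constant $1$, and so does their product law. The conditional mean of $\varphi$ is zero, because $\varphi$ is odd and the law is symmetric. The chain rule now gives
$$\mathbb E|\varphi|^2\le\frac Cn\sum_j\mathbb E\big(|U_j|^4+|U_j'|^4\big)\le C.$$

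By (18), a suitable constant multiple of $\varphi$ reduces the prediction error by at least $c\gamma^4/J^2$. It is available for at least half of the indices $m\le M$. The theorem follows from (16). ∎

Theorems 4.4 and 5.2 together answer Problem 1.

**Corollary 5.3 (Exact memory threshold).** *Fix $d\ge1$, $\tau\ge\sqrt d$, $\kappa\ge8$, $\sigma>0$ and any profile $\varrho$ as in (A2). Let $\Delta^*(N,M,s)$ be the supremum of $\Delta$ over all networks and channels satisfying Assumption 4.1. Along any sequence with $N=L^d$, $M\ge20$ and $s\le L/8$,*
$$\Delta^*(N,M,s)\to0\quad\Longleftrightarrow\quad\frac{M(Ms)^d}{N}\to0.$$
*For $s=1$, the condition is $M=o(N^{1/(d+1)})$.* □

The threshold does not depend on $\varrho$. Arbitrarily slow mixing suffices below it, and exact independence does not suffice at it.

### 5.3 Complete Predictability Beyond the Threshold

**Lemma 5.4 (Low complexity implies predictability).** *Let $M\to\infty$, and let $X\in\mathbb C^M$ be bounded random vectors with $\mathbb E|X_m|^4\le2$. Suppose there are finite-valued variables $\Theta$ and subspaces $E_\Theta$ such that*
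$$H(\Theta)+\max_\theta\dim E_\theta+\mathbb E\,\mathrm{dist}(X,E_\Theta)^2=o(M).$$
*If $Y=X+\sigma Z$, with $Z$ standard Gaussian in $\mathbb R^{2M}$ and independent of $(X,\Theta)$, then*
$$\frac1M\sum_{m=1}^M\mathbb E\big|X_m-\mathbb E[X_m|y_{<m}]\big|^2\to0.\tag{19}$$

*Proof.* Enlarge the subspaces to a common complex dimension $1\le k=o(M)$. Given $\Theta$, decompose $Y$ along $E_\Theta$ and its orthogonal complement. The Gaussian maximum-entropy bound and Jensen's inequality give
$$h(Y)-h(\sigma Z)\le H(\Theta)+k\log\Big(1+\frac{\mathbb E|X|^2}{2k\sigma^2}\Big)+\frac{\mathbb E\,\mathrm{dist}(X,E_\Theta)^2}{2\sigma^2}=o(M).$$
By the chain rule, the left side equals $\sum_mI_m$, where
$$I_m=\mathbb E\,\mathrm{KL}\big(\mathcal N(X_m,\sigma^2I)\,\|\,\mathrm{Law}(y_m|y_{<m})\big).$$

Let $X_m'$ be a conditionally independent copy of $X_m$ given $y_{<m}$, and put $R=|X_m-X_m'|^2/(8\sigma^2)$. The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is bounded by relative entropy. Between the Gaussians centered at $X_m$ and $X_m'$, it equals $2(1-e^{-R})$. The triangle inequality therefore gives $\mathbb E(1-e^{-R})\le2I_m$.

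Since $R\le(1+R)\sqrt{1-e^{-R}}$ and $\mathbb ER^2\le C$, we obtain $\mathbb ER\le C\sqrt{I_m}$. The $m$th term of the sum in (19) equals $4\sigma^2\mathbb ER$. Averaging and applying Jensen's inequality proves the claim. ∎

**Theorem 5.5 (Maximal separation beyond the threshold).** *Let $N=L^d$, $s/L\to0$ and $\lambda\to\infty$. There are networks $\mathfrak N(n,1)$ whose averages satisfy (19), while every linear predictor of $X_m$ from past samples has error at least $\mathbb E|X_m|^2=1$.*

*Proof.* Let $n$ be the largest integer with $B(n)\ge n$. By (15) and $n\nu\le N$, we have $\lfloor n_*\rfloor\le n\le Cn_*$. Hence
$$n\to\infty,\qquad(n+1)s/L\to0,\qquad\mu:=M/n\to\infty.$$
The first two limits imply $B(n+1)=(1+o(1))N/\nu$. Since $B(n+1)<n+1$, it follows that $\gamma\to1$.

Round each $\vartheta^\alpha$ to the nearest $\lceil\mu^2\rceil$th root of unity $\hat\vartheta^\alpha$. Let $\Theta$ list these $n$ values. Then $H(\Theta)\le n\log\lceil\mu^2\rceil=o(M)$.

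Put $q=\lceil\sqrt\mu\rceil$. Choose at most $q$ integer grid points such that every integer $t_0\in[0,2P)$ lies within $2P/q$ of a grid point $t_1$. For a sampling time $t=2Pk+t_0$, approximate $b(t)=\vartheta^kb(t_0)$ by $\hat\vartheta^kb(t_1)$. Since $k\le\mu/2$, (12) bounds the mean squared error by $C(q^{-1}+\mu^{-2})$.

Make these replacements in (13) and omit $X^0$. The errors from different modules are independent and centered. The total mean squared error is therefore at most $M(C/\sqrt\mu+1-\gamma)=o(M)$.

Given $\Theta$, the approximating vector is linear in at most $nq=o(M)$ values $b^\alpha(t_1)$. Each $X_m$ is a normalized sum of independent uniform phases, so $\mathbb E|X_m|^4\le2$. Lemma 5.4 now gives (19). The assertion about linear predictors follows from (14). ∎

**Remark 5.6 (Ergodic examples).** The conserved phases are not essential. After each step, resample every phase independently with probability $\epsilon>0$. The product uniform law remains invariant, and the chain is uniformly ergodic because all phases can be resampled together.

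The update (10) sends characters of the torus to constant multiples of characters, and resampling multiplies each character by a scalar. Thus the covariance in (12) is only multiplied by $(1-\epsilon)^{|t-t'|}$, and (14) still holds.

For fixed $N,M,s$, the law of the bounded vector $X$ converges in total variation as $\epsilon\to0$, so its prediction errors converge. Both lower bounds therefore persist for small enough $\epsilon$, depending on $N,M,s$. □

## 6 Linearizing Effect of Spatial Averaging on Translation-Invariant Networks

### 6.1 Problem Formulation

The preceding networks assign different frequencies to different regions. We next ask how long linearity lasts when all regions have the same law. Throughout this section $s=1$, so $M=T$, and constants may depend on $K$.

**Assumption 6.1 (Additional assumptions).**

(A4) The subsystems occupy $\mathbb Z^d$, and the law of $(x_i(t),w_i(t))_{i,t}$ is invariant under spatial translations. The number $K$ is fixed, $g_{k,i}=g_k$, and $\mathcal P_k=\{1,\dots,L\}^d$.

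(A5) For each field $x(t)$ or $w(t)$, and all finite sets $A,B$ at distance at least $r$, the joint law on $A$ and $B$ is within $|A\cup B|\beta(r)$ of the product of its marginals in total variation. Here $r^p\beta(r)\to0$ for every $p$. □

The networks of Section 5 satisfy (A5) with $\beta=0$, so any improvement must come from (A4).

### 6.2 Gaussian Approximation with Fewer Summands than Dimensions

Beyond the threshold (1), there are fewer separated regions than samples, and Theorem 4.3 gives no useful bound. We use stochastic localization [21] instead, in its observation form [22]. Its application to CLTs was developed in [12]. The choice of a time at which the posterior changes little follows the usual pinning argument.

**Lemma 6.2 (Sums of subgaussian vectors).** *Let $X_1,\dots,X_n$ be independent copies of a centered $X\in\mathbb R^D$. Suppose that $\mathbb E|X|^4\le C_0D^2$, with $C_0$ fixed, and that $\mathbb Ee^{\langle v,X\rangle}\le e^{\Lambda|v|^2/2}$ for all $v$. If $D\to\infty$ and $\Lambda\log^2D=o(n)$, then*
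$$\mathcal W\Big(n^{-1/2}\sum_jX_j\Big)^2=o(D).$$

*Proof.* Fix an auxiliary $\sigma>0$ and put $\delta=1/(n\sigma^2)$. Constants in this proof depend on $C_0$.

Observe $O_u=uX+B_u$, where $B$ is an independent Brownian motion. Let $\mathbb E_u$ denote expectation given the observations up to time $u$. Write $m_u=\mathbb E_uX$, and let $\Gamma_u$ be the conditional covariance. The filtering equations [22, 23] state that $\tilde B_u=O_u-\int_0^um_v\,dv$ is a Brownian motion in this filtration, and that $dm_u=\Gamma_u\,d\tilde B_u$.

By the variational formula, the relative entropy of the posterior from the prior is at least $|m_u|^2/(2\Lambda)$. Its expectation is the mutual information, which is at most $u\mathbb E|X|^2/2$. Thus
$$\int_0^u\mathbb E\,\mathrm{tr}\,\Gamma_v^2\,dv=\mathbb E|m_u|^2\le C\Lambda uD.\tag{20}$$

**Step 1: a time at which the covariance is stable.** The matrix $A_u=I+\Gamma_u+m_um_u^\top=\mathbb E_u[I+XX^\top]$ is a martingale. By convexity, $e(u)=\mathbb E\,\mathrm{tr}(A_u\log A_u)$ is nondecreasing, and
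$$0\le e(u)\le\mathbb E\big[(1+|X|^2)\log(1+|X|^2)\big]\le CD\log D.$$
The scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ extends to traces by expansion in the two eigenbases. With the martingale property, it gives
$$e(v)-e(u)\ge\mathbb E\|A_v^{1/2}-A_u^{1/2}\|_F^2,\qquad v\ge u.$$
For positive matrices, $\|A-A'\|_*\le\|A^{1/2}-A'^{1/2}\|_F(\sqrt{\mathrm{tr}A}+\sqrt{\mathrm{tr}A'})$. Therefore
$$\mathbb E\|A_v-A_u\|_*\le C\sqrt{D(e(v)-e(u))}.$$

Averaging over $u\in[0,\delta\log^2D]$ and using (20), we find a deterministic $u$ in this interval with
$$e(u+\delta)-e(u)\le CD/\log D,\qquad\mathbb E\,\mathrm{tr}\,\Gamma_u^2\le C\Lambda D.\tag{21}$$
Equation (20) also gives $\mathbb E|m_{u+\delta}|^2=o(D)$. Hence the variable
$$R=\mathbb E_u|m_{u+\delta}-m_u|^2+\frac1\delta\int_u^{u+\delta}\mathbb E_u\|\Gamma_v-\Gamma_u\|_*\,dv$$
satisfies $\mathbb ER=o(D)$.

**Step 2: replacing one summand.** Let $Z$ and $\tilde Z$ be the increments of $B$ and $\tilde B$ over $[u,u+\delta]$, divided by $\sqrt\delta$. The two expressions for the increment of $O$ give
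$$\frac{X-m_u}{\sqrt n}+\sigma Z=\sigma\tilde Z+\frac V{\sqrt n},\qquad V=\int_u^{u+\delta}\Big(1-\frac{v-u}\delta\Big)\Gamma_v\,d\tilde B_v.$$
Fix $F$ with $\|\nabla^2F\|\le1$, and put $F_\sigma(x)=\mathbb EF(x+\sigma Z)$. Expand $F$ about $x+\sigma\tilde Z$. The conditional mean of the absolute remainder is at most $\mathbb E_u|m_{u+\delta}-m_u|^2/(2n)$.

The martingale $\mathbb E_v\nabla F(x+\sigma\tilde Z)$ has Itô integrand $(\sigma/\sqrt\delta)\mathbb E_v\nabla^2F(x+\sigma\tilde Z)$. The first-order term therefore has conditional mean
$$\frac1{n\delta}\int_u^{u+\delta}\Big(1-\frac{v-u}\delta\Big)\mathbb E_u\,\mathrm{tr}\big(\Gamma_v\nabla^2F(x+\sigma\tilde Z)\big)\,dv.$$
Replacing $\Gamma_v$ by $\Gamma_u$ shows that, for every $x$,
$$\Big|\mathbb E_uF\Big(x+\frac{X-m_u}{\sqrt n}+\sigma Z\Big)-F_\sigma(x)-\frac{\mathrm{tr}(\Gamma_u\nabla^2F_\sigma(x))}{2n}\Big|\le\frac Rn.\tag{22}$$

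The same calculation applies, from time zero, to the prior $\mathcal N(0,\Gamma_u)$ with $\Gamma_u$ frozen. Its posterior covariance at time $v$ is $\Gamma_u(I+v\Gamma_u)^{-1}$. So (22) also holds with this Gaussian in place of $X-m_u$, and with $R$ replaced by $2\delta\,\mathrm{tr}\,\Gamma_u^2$. By (21), this quantity has mean $o(D)$.

**Step 3: replacing the sum.** Observe all the $X_j$ independently up to time $u$, and condition on the observations. Replace the vectors $X_j-m_u^j$ one at a time by independent $\mathcal N(0,\Gamma_u^j)$ vectors. By Step 2, the total expected error in the test function is $o(D)$, uniformly in $F$.

The resulting normalized sum is conditionally Gaussian, with covariance $\bar\Gamma=n^{-1}\sum_j\Gamma_u^j$. By Gaussian interpolation, replacing $\bar\Gamma$ by its mean costs at most
$$\tfrac12\mathbb E\|\bar\Gamma-\mathbb E\bar\Gamma\|_*\le\sqrt{D\,\mathbb E\,\mathrm{tr}\,\Gamma_u^2/n}=o(D).$$
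The omitted sum $n^{-1/2}\sum_jm_u^j$ has second moment $o(D)$. Lemma 3.4 now gives
$$\mathcal W\Big(n^{-1/2}\sum_jX_j\Big)\le(2\sigma+o(1))\sqrt D.$$
Since $\sigma$ is arbitrary, the proof is complete. ∎

### 6.3 Asymptotic Linearity Beyond the Heterogeneous Threshold

**Theorem 6.3 (Longer memory under translation invariance).** *Under Assumptions 4.1 and 6.1, fix $a<1$. If $L\to\infty$ and $M\le L^a=N^{a/d}$, then $\Delta\to0$ and $\mathcal E\to0$.*

*Conversely, there is a network satisfying these assumptions whose average is white and satisfies (19) whenever $N\log M=o(M)$. Thus, for $d=1$, the critical exponent of $N$ is exactly $1$.*

*Proof.* For $a\in(0,1)$, consider the following statement.

$(\mathrm H_a)$ As $L\to\infty$, uniformly over $t_0\ge0$ and $1\le T\le L^a$, the vector $S=(\bar x(t_0+1),\dots,\bar x(t_0+T))$ admits a deterministic orthogonal projection $\Pi$ with $\operatorname{corank}\Pi+\mathcal W(\Pi S)^2=o(T)$.

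The assumptions persist when the time origin is moved to $t_0$. Theorem 4.4 therefore gives $(\mathrm H_a)$ for $a<d/(d+1)$, with $\Pi=I$. We will show that
$$(\mathrm H_a)\ \Longrightarrow\ (\mathrm H_{a'})\qquad\text{for }a<a'<\frac1{2-a}.\tag{23}$$
It suffices to treat $L^a<T\le L^{a'}$. Fix $\eta>0$ with $1/a'>2-a+2\eta$.

**Step 1: independent, identically distributed regions.** Pack the cube with smaller cubes of side $\ell=\lceil T^{1+\eta}\rceil$, separated by corridors of width $b=\lceil(2\tau+1)T\rceil$. For large $L$, their number is
$$n=\lfloor L/(\ell+b)\rfloor^d\ge T^{1-a+\eta}.$$
They contain a fraction $1-o(1)$ of the sites. Let $S_j$ be the vector of normalized averages of cube $j$. By (6), $S$ differs from
$$\sqrt{n\ell^d/N}\;n^{-1/2}\sum_jS_j$$
by $o(T)$ in mean square. By (A4), the $S_j$ have the same law.

Each $S_j$ is determined by the $T+2$ independent fields $x(t_0),w(t_0),\dots,w(t_0+T)$ within distance $\tau T$ of its cube. These neighborhoods are at least $T$ apart. Applying (A5) successively shows that the joint law of the $S_j$ is within $n(T+2)(3L)^d\beta(T)$ of the product law.

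Since $T>L^a$, this quantity decays faster than every power of $L$. All the vectors are bounded by a power of $L$. We may therefore take the $S_j$ independent, at a cost of $o(1)$ in $W_2$.

**Step 2: Gaussian pieces.** Split the time window into $k\le CT^{1-a}$ intervals of length at most $T^a\le\ell^a$. Apply $(\mathrm H_a)$ to the restriction of $S_1$ to each interval. This gives a projection and a coupled centered Gaussian in its range.

From each range, also remove the eigenvectors of the Gaussian covariance with eigenvalues above $\log T$. The traces sum to at most $CT$, so at most $CT/\log T$ further dimensions are lost. Let $\Pi$ be the direct sum of the resulting projections. It has corank $o(T)$, and the same $\Pi$ serves every cube because the $S_j$ have the same law.

Glue the couplings along $S_1$. We obtain a centered vector $X$ with $\mathbb E|\Pi S_1-X|^2=o(T)$, each of whose $k$ pieces is Gaussian with covariance at most $(\log T)I$. The pieces need not be jointly Gaussian. However, the Hölder and Minkowski inequalities give
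$$\mathbb Ee^{\langle v,X\rangle}\le e^{k(\log T)|v|^2/2},\qquad\mathbb E|X|^4\le CT^2.$$
Since $k\log^3T=o(n)$, Lemma 6.2 applies.

For independent copies $(S_j,X_j)$ of the coupled pair,
$$\mathbb E\Big|n^{-1/2}\sum_j(\Pi S_j-X_j)\Big|^2=\mathbb E|\Pi S_1-X|^2=o(T).$$
Thus $\Pi S$ is within $o(\sqrt T)$ of a centered Gaussian in $W_2$. Lemma 3.4(i) proves (23).

**Step 3: conclusion.** Let $a_*\in(0,1]$ be the supremum of the exponents for which $(\mathrm H_a)$ holds. By (23), $a_*\ge1/(2-a_*)$. This is equivalent to $(1-a_*)^2\le0$, so $a_*=1$. Lemmas 3.4(ii) and 3.5 give $\mathcal E\to0$, and (9) gives $\Delta\to0$.

For the converse, take uncoupled subsystems $u_i(t+1)=\vartheta_iu_i(t)$, with all $u_i(0)$ and $\vartheta_i$ independent uniform phases. The average of the $u_i$ satisfies (14). Round each $\vartheta_i$ to an $M^2$th root of unity $\hat\vartheta_i$. The list of rounded values has entropy at most $2N\log M$. The signal has mean squared distance $O(1/M)$ from the span of the $N$ vectors $(\hat\vartheta_i^{\,m})_{m\le M}$. Lemma 5.4 completes the proof. ∎

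## 7 Conclusions

For finite-range networks that mix in space uniformly in time and are recorded as in Section 4.1, spatial averaging guarantees the asymptotic optimality of linear prediction when $MT^d/N\to0$. In the regime of Corollary 5.3, the guarantee fails whenever this ratio stays away from zero, even if the subsystems are independent at every instant. Decay of spatial dependence therefore cannot by itself explain the success of linear models against models with longer memory. Further structure is needed, and translation invariance with rapid mixing is one such structure.

The lower bounds of Section 5 are worst-case statements, with networks chosen according to $N$, $M$ and $s$. They do not assert that natural networks behave in this way. Two quantitative questions remain open. Our bounds identify the threshold but not the exact rate at which the worst-case advantage vanishes below it. For translation-invariant networks in dimension $d\ge2$, we locate the critical exponent only between $1/d$ and $1$.
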